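# Discrete-Time Mean Field Type Games: One Nat of Team Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean field type game (MFTG), a central player randomizes in secret on behalf of each team. We determine how much of this randomization a large team can produce by itself. We consider two teams of $N$ independently randomizing agents, with compact state and action spaces, public common noise, and positive continuous transition densities. If only the empirical state laws are observed, the team produces none: its security level converges to the pure minmax value of the lifted game. If the empirical state–action laws are observed and the action space has no isolated points, anonymity produces one nat per period, and no more. The security level of a large patient team then lies between the values of two lifted games with an information budget of one nat. When individual states have no memory and the mean field satisfies a Dobrushin condition, we identify the limit exactly. When these conditions hold for both teams, we also obtain all limiting Nash equilibrium costs of general-sum games. In an example, large teams can play matching pennies but not rock–paper–scissors, because $\log 2<1<\log 3$.

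## 1. Introduction

Mean field type games describe competition between finitely many large cooperative teams [19]. Lambrecht and Laurière [13] gave a discrete-time framework for them and proved an existence theorem for stationary equilibria. Following [5], their model has two layers of randomization. Each agent draws its own action, and a central player draws a policy for the whole team, hidden from the other teams. The second layer makes the lifted game a game in mixed strategies. The link with finite populations is left open in [13].

A team whose members randomize independently has no such layer at its disposal. At first sight, the law of large numbers makes its aggregate behavior predictable. This paper shows that the conclusion depends on what is observed, and that a universal constant governs the answer.

The existing approximation results restrict the policies or the information. Shao, Shen and Laurière [17] and Subramanian, Kumar and Mahajan [18] treat finite spaces and identical policies within a team. Guan, Afshari and Tsiotras [10] allow different Markov policies on finite spaces and obtain pure upper and lower values. Sanjari, Saldi and Yüksel [16] study the role of common randomness for exchangeable teams whose members each act once. Here each agent may use its own policy and its whole history.

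Several ideas come from other fields. Entropy as a resource in repeated games appears in Gossner and Vieille [9] and Gossner and Tomala [8]. In [8], correlation is hidden by the opponent's imperfect monitoring, whereas our opponent sees everything that an agent sees of its teammates. Two-party key exchange from anonymity is due to Alpern and Schneider [2]; see also [12, 3]. Bounding group keys by total correlation, and generating them through omniscience, are ideas of Csiszár and Narayan [7]. Other borrowed tools are credited where they are used. To our knowledge, the one-nat threshold and the resulting limit game are new.

We prove the following, for two teams of equal size with positive continuous transition densities.

1. An anonymous round creates **at most one nat** of correlation per agent (Proposition 1).
2. If only state laws are observed, **none of it can be used** (Proposition 2).
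3. If state–action laws are observed and the action space has no isolated points, **every rate below one nat can be used** (Theorem 2).
4. These facts bound the limiting security level. For memoryless states and a Dobrushin condition, they give **the exact limit and the set of Nash equilibrium costs** of large patient teams (Theorem 1 and Corollary 1).

Section 2 explains the constant, and Section 3 fixes notation. Section 4 contains the model and the main result. Section 5 relates the finite and lifted games, Section 6 proves the main result, and Section 7 solves an example. The longer proofs are in the appendices.

## 2. Intuition: Anonymity in a Finite Team

Suppose two agents each draw a bit and write it in the low-order digits of their actions. If the bits differ, the empirical law shows one $0$ and one $1$. The two agents know who chose which, and nobody else does.

If $L$ agents draw distinct cards in this way, the hidden permutation has entropy $\log L!$, and each agent holds $\log L$ of it. The correlation created is
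$$L\log L-\log L!=L-O(\log L).$$
A secret of entropy $\kappa$ known to all $L$ agents represents a correlation $(L-1)\kappa$. This suggests the threshold $\kappa=1$.

To reach it, agents must choose whom to hide among, and then talk. Observed actions allow both. When only noisy states are seen, the whole correlation is spent on the fact that different agents hold different cards.

## 3. Notation and Terminology

### 3.1 Spaces and empirical laws

State and action spaces are compact metric spaces of diameter at most $1$. Spaces of probability measures carry the Wasserstein distance $W=W_1$, which is convex. The symbol $o(1)$ refers to $N\to\infty$, uniformly over policies, unless stated otherwise. We use two uniform laws of large numbers as $M\to\infty$.

**(L1)** The empirical law of $M$ independent variables approaches the average of their laws, in expected distance.

**(L2)** For points $x_j$, Borel maps $\varphi_k$ and a uniform permutation $\sigma$ of $[M]$, the expected distance between $\frac1M\sum_k\delta_{(x_{\sigma_k},\varphi_k(x_{\sigma_k}))}$ and $\frac1{M^2}\sum_{k,j}\delta_{(x_j,\varphi_k(x_j))}$ tends to $0$.

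Both follow from an $O(1/M)$ variance bound and a finite net of Lipschitz test functions.

### 3.2 Information

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. The **total correlation** of $Y=(Y_k)_k$ given a $\sigma$-field $\mathcal W$ is
$$\mathrm{TC}(Y|\mathcal W)=\mathbb E\,D\Big(\mathcal L(Y|\mathcal W)\,\Big\|\,\bigotimes_k\mathcal L(Y_k|\mathcal W)\Big).$$
It does not increase when each $Y_k$ is replaced by a function of itself. It is unchanged when we add to $\mathcal W$ a variable conditionally independent of $Y$.

**Lemma 1.** *Let the $Y_k$ take values in Polish spaces.*

1. *Append to each $Y_k$ a new coordinate, these being independent given $(Y,\mathcal W)$ with laws $P_k$. If $P'_k$ depends only on $(Y_k,\mathcal W)$, then $\mathrm{TC}$ increases by at most $\sum_k\mathbb E D(P_k\|P'_k)$.*
2. *For finite-valued $B$,*
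$$\mathrm{TC}(Y|\mathcal W)+I(B;Y|\mathcal W)=\mathrm{TC}(Y|\mathcal W,B)+\sum_kI(B;Y_k|\mathcal W).$$
3. *(Dealing.) Appending $\sigma_k$ to $Y_k$ for $k\in[N]$, where $\sigma$ is an independent uniform permutation, increases $\mathrm{TC}$ by $N\log N-\log N!\le N$.*
4. *(Listing.) Suppose $Y_k$ contains $(\sigma_k,Z_k)$ for $k\in[N]$, where $\sigma$ is any random permutation. Adding the list $(Z_{\sigma^{-1}(j)})_{j\in[N]}$ to $\mathcal W$ does not increase $\mathrm{TC}$.*

The proof is in Appendix A.

## 4. Definition of the Model and Problem

### 4.1 Elements of the model

Team $i\in\{1,2\}$ has $N$ agents, with states $X^{ik}_n\in\mathfrak X^i$ and actions $\alpha^{ik}_n\in\mathfrak A^i$. Its empirical state law is $\mu^i_n$ and its empirical state–action law is $\hat a^i_n$. Write $\mu_n\in\hat S$ and $\hat a_n\in\hat A$ for the pairs. As in [13], $\hat U^i(\mu^i)$ is the set of state–action laws with state marginal $\mu^i$.

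The common noises, global and team-specific, form an i.i.d. sequence $(e_n)$ in a compact metric space. Given the past and $e_{n+1}$, the next states are independent, with
$$X^{ik}_{n+1}\sim P^i(\cdot\,|X^{ik}_n,\alpha^{ik}_n,\hat a_n,e_{n+1}).$$
Given a possibly random $\nu\in\hat S$, the initial states are independent with laws $\nu^i$. Team $i$ minimizes
$$J^i=(1-\gamma)\,\mathbb E\sum_{n\ge0}\gamma^nf^i(\hat a_n),$$
where $f^i$ is continuous and normalized by $|f^i|\le1$. The lifted system function is $F=(F^1,F^2)$, with $F^i(\hat a,e)=\int P^i(\cdot|x,a,\hat a,e)\,\hat a^i(dx,da)$.

**Assumption 1 (Nondegenerate noise).** Each $P^i$ has a jointly continuous positive density $p^i$ with respect to a probability $\lambda^i$. We fix $\rho\in(0,1)$ with $\rho\le p^i\le1/\rho$.

The next three assumptions are used only where stated.

**Assumption 2 (Rich actions).** $\mathfrak A^1$ has no isolated points.

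**Assumption 3 (Memoryless states).** $P^1(\cdot|x,a,\hat a,e)$ does not depend on $(x,a)$.

**Assumption 4 (Dobrushin condition).** For some $\rho_0>0$, the laws of $F(\hat a,e_1)$, $\hat a\in\hat A$, are pairwise within total variation $1-\rho_0$.

Under Assumption 3, both teams still control the mean field through $\hat a$.

### 4.2 Classes of policies

Each agent draws an independent uniform variable at every date. Its **private history** consists of its own states and uniform variables so far. A **policy** of a team gives each agent a measurable rule, mapping its private history and the **public record** $\mathcal R_n$ to an action. We compare three settings.

- **(S)** The record consists of $\nu$, $e_1,\dots,e_n$ and $\mu_0,\dots,\mu_n$.
- **(SA)** It also contains $\hat a_0,\dots,\hat a_{n-1}$.
- **(C)** The record is either of these. In addition, each team privately observes a team-level uniform variable at every date, as in [13].

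A policy is **public** if the agents draw their actions independently from one kernel depending on $\mathcal R_n$ and their current state. The **security level** of team 1 is $\overline V_{N,\gamma}=\inf\sup J^1$, with the infimum over its policies and the supremum over those of team 2.

### 4.3 The lifted game with an information cost

Put $f=f^1$ and, for $v\in C(\hat S)$,
$$Qv(\hat a)=f(\hat a)+\mathbb E\,v(F(\hat a,e_1)).$$

**Definition 1.** A **plan** at $\mu^1$ is a finite-valued random variable $\vartheta$ together with laws $\hat a_\theta\in\hat U^1(\mu^1)$. Its **action information** is $\mathsf I=I(\vartheta;(X,\alpha))$, where $(X,\alpha)\sim\hat a_\vartheta$ given $\vartheta$. Its **instruction information** $\mathsf I^*$ is the infimum of $I(\vartheta;Z)$ over Borel-valued variables $Z$ and kernels $\psi$ such that
$$\hat a_\theta(dx,da)=\mu^1(dx)\,\mathbb E[\psi(da|Z,x)\mid\vartheta=\theta].$$

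Thus $\mathsf I^*$ measures what an agent must be told before it sees its state. We have $\mathsf I\le\mathsf I^*\le H(\vartheta)$, and $\mathsf I=\mathsf I^*$ when $\mathfrak X^1$ is a point. For $\beta\ge0$, define
$$\mathcal T_\beta v(\mu)=\inf_{\text{plans}}\Big\{\max_{\hat b\in\hat U^2(\mu^2)}\mathbb E\,Qv(\hat a_\vartheta,\hat b)+\beta\,\mathsf I\Big\}.$$
Define $\mathcal T^*_\beta$ with $\mathsf I^*$ in place of $\mathsf I$, and $\mathcal T_\infty$ by allowing only constant $\vartheta$. Then $\mathcal T_0$ is the Shapley operator of the zero-sum lifted game of [13].

**Lemma 2.** *Under Assumption 1, each of these operators $\mathcal T$ preserves $C(\hat S)$, is monotone, and commutes with adding constants. Under Assumption 4, also $\operatorname{osc}\mathcal T^n0\le2/\rho_0$.*

*Proof.* Move the state coordinate along an optimal coupling from $\mu^i$ to $\mu'^i$. This maps $\hat U^i(\mu^i)$ into $\hat U^i(\mu'^i)$ and moves each law by at most $W(\mu^i,\mu'^i)$. It increases neither $\mathsf I$ nor $\mathsf I^*$. Hence $\mathcal Tv$ inherits the modulus of continuity and the oscillation bound of $Qv$. Assumption 4 gives $\operatorname{osc}Qv\le2+(1-\rho_0)\operatorname{osc}v$. The other properties are immediate. ∎

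Let $V^{\rm mix}_\gamma$ and $V^{\rm pure}_\gamma$ be the fixed points of $v\mapsto\mathcal T_0(\gamma v)$ and $v\mapsto\mathcal T_\infty(\gamma v)$. By Fekete's lemma, the limits
$$g(\beta)=\lim_n\tfrac1n\min\mathcal T_\beta^n0,\qquad g^*(\beta)=\lim_n\tfrac1n\max(\mathcal T^*_\beta)^n0$$
exist in $[-1,1]$. The **values with budget $\kappa$** are
$$\mathsf V(\kappa)=\sup_{\beta\ge0}\{g(\beta)-\beta\kappa\},\qquad \mathsf V^*(\kappa)=\sup_{\beta\ge0}\{g^*(\beta)-\beta\kappa\}.$$

### 4.4 Values and equilibria

**Theorem 1.** *Suppose Assumption 1 holds.*

**(a)** *Under (C), $\overline V_{N,\gamma}\to(1-\gamma)\mathbb EV^{\rm mix}_\gamma(\nu)$ for each $\gamma\in(0,1)$.*

**(b)** *Under (S), $\overline V_{N,\gamma}\to(1-\gamma)\mathbb EV^{\rm pure}_\gamma(\nu)$ for each $\gamma\in(0,1)$.*

**(c)** *Under (SA) and Assumption 2, as $N\to\infty$ and $\gamma\to1$ at any relative speeds,*
$$\mathsf V(1)\le\liminf\overline V_{N,\gamma}\le\limsup\overline V_{N,\gamma}\le\mathsf V^*(1).$$

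**(d)** *If Assumptions 3 and 4 also hold, then in the setting of (c),*
$$\lim\overline V_{N,\gamma}=\mathsf V^*(1).$$

Part (a) is routine and serves as a benchmark.

Now consider general costs $(f^1,f^2)$. Let $w^i=-\mathsf V^*(1)$, computed for the game in which the other team minimizes $-f^i$. For $\ell\in\mathbb R^2$, let $g_\ell$ be the optimal long-run average of $\ell_1f^1+\ell_2f^2$ when one controller chooses both lifted actions. The feasible set is
$$\mathcal F=\{c\in\mathbb R^2:\ \ell\cdot c\ge g_\ell\text{ for all }\ell\}.$$
Call $c$ a **limit equilibrium cost** if, for each $\varepsilon>0$, all $\gamma$ close enough to $1$ and all $N\ge N_0(\gamma,\varepsilon)$, there is an $\varepsilon$-Nash equilibrium with costs within $\varepsilon$ of $c$. Deviations are made by whole teams.

**Corollary 1.** *Under (SA), suppose Assumptions 1–4 hold, with Assumptions 2 and 3 for both teams. The set of limit equilibrium costs is*
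$$\{c\in\mathcal F:\ c^1\le w^1,\ c^2\le w^2\}.$$

The proof is in Appendix C. This set can be empty, as Section 7 shows.

## 5. Relations Between the Models

### 5.1 At most one nat per period

Let $Y^k_t$ be the private history of agent $k$ of team 1. The first result needs none of the assumptions.

**Proposition 1.** *Under (SA), let team 1 use any policy and team 2 a public policy. Let $B_t$ be a function of $\hat a^1_t$ with at most $M$ values. Then, for every $n$,*
$$\sum_{t<n}\frac1N\sum_kI(B_t;Y^k_t|\mathcal R_t)\le n\Big(1+\frac{\log M}N\Big).$$

If every agent knows $B_t$, the left side is the total entropy of these choices as seen by the opponent.

*Proof.* At each date, deal to team 1 the entries of a fresh uniform permutation, and display its states and actions in the order of these cards. Append cards and actions to the private histories, obtaining $\tilde Y_t$.

Let $\mathcal W_t$ consist of $\mathcal R_t$ and the lists displayed before the actions of date $t$. Given all variables of the game, the lists are uniform orderings of multisets known from $\mathcal R_t$. Therefore
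$$I(B_t;Y^k_t|\mathcal R_t)=I(B_t;Y_t^k|\mathcal W_t)\le I(B_t;\tilde Y^k_t|\mathcal W_t).$$

We follow the total correlation through one period, using Lemma 1.

- Given what is known, the new states are drawn independently, each from a law depending on the agent's own history. This causes no increase.
- Dealing the cards adds at most $N$.
- Listing the states, and drawing the uniform variables and actions, add nothing.
- Revealing $B_t$ removes at least $\sum_kI(B_t;\tilde Y^k_t|\mathcal W_t)-\log M$.
- Listing the actions adds nothing.
- The variables $\hat a^2_t$, $e_{t+1}$ and $\mu^2_{t+1}$ are conditionally independent of $\tilde Y_t$, since team 2 uses a public policy. Revealing them changes nothing.

Total correlation starts at zero and stays nonnegative. Summing over periods gives the result. ∎

### 5.2 Nothing from state laws

**Proposition 2.** *Under (S) and Assumption 1, put $\bar a^i_n=\mathbb E[\hat a^i_n|\mathcal R_n]$. For each $n$ and $i$, $\mathbb E\,W(\hat a^i_n,\bar a^i_n)\to0$, uniformly over the policies of both teams.*

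The proof is in Appendix A.

### 5.3 Every rate below one nat

**Theorem 2.** *Under (SA) and Assumptions 1 and 2, for each $\varepsilon>0$ there are $N_0$ and $C$ with the following property. For $N\ge N_0$, team 1 has a policy such that*
$$\sum_{t<n}\mathbb Ef(\hat a_t)\le n\big(\mathsf V^*(1)+\varepsilon\big)+C$$
*for all $n$, all initial states and all policies of team 2.*

The proof, in Appendix B, has to meet two difficulties. Secrecy must be exact, because an opponent watching $N\to\infty$ agents can detect any fixed bias. Also, the same actions must both play the game and produce the next keys.

## 6. Proof of the Main Result

By (L1), for each $v\in C(\hat S)$ and conditionally on everything up to the actions of date $n$,
$$\mathbb E[f(\hat a_n)+v(\mu_{n+1})\mid\cdot\,]=Qv(\hat a_n)+o(1).\tag{1}$$
A team can realize any $\mathcal R_n$-measurable element of $\hat U^i(\mu^i_n)$ up to $o(1)$, by sampling independently from its disintegration. Optimizers are chosen measurably by the measurable maximum theorem [1, Theorem 18.19].

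**Step 1: a reply for team 2.** Fix a policy of team 1 and $\delta>0$. Partition its state–action laws into $M$ Borel sets of diameter at most $\delta$, and let $B_n$ be the set containing $\hat a^1_n$. Given $\mathcal R_n$, consider the plan
$$\vartheta=B_n,\qquad\hat a_\theta=\mathbb E[\hat a^1_n|\mathcal R_n,B_n=\theta].$$
It depends only on team 2's rules before date $n$. Convexity gives $W(\hat a^1_n,\hat a_{B_n})\le\delta$.

Let team 2 realize a maximizer of $\hat b\mapsto\mathbb E\,Qv(\hat a_\vartheta,\hat b)$. This defines a public policy recursively.

The plan's action information is the conditional mutual information between $B_n$ and the state–action pair of a uniformly chosen agent. Its expectation is at most
$$i_n:=\frac1N\sum_kI(B_n;Y^k_n|\mathcal R_n).$$
With $\omega$ a modulus of continuity of $Qv$, we obtain
$$\mathbb E[f(\hat a_n)+v(\mu_{n+1})]\ge\mathbb E\,\mathcal T_\beta v(\mu_n)-\beta i_n-\omega(\delta)-o(1).\tag{2}$$

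**Step 2: memoryless states.** Under Assumption 3, (2) also holds with $\mathcal T^*_\beta$. To see this, write
$$Y^k_n=(G_k,X^{1k}_n),\qquad\alpha^{1k}_n=\varphi_k(G_k,X^{1k}_n),$$
where $\varphi_k$ depends on $\mathcal R_n$. Given $\mathcal R_n$ and $(G_k)_k$, the current states are a uniform arrangement of the atoms of $\mu^1_n$. By (L2), $\hat a^1_n$ is within $o(1)$, in expectation, of
$$a^\circ=\frac1N\sum_k\mu^1_n(dx)\,\delta_{\varphi_k(G_k,x)}(da).$$
Repeat Step 1 with $\hat a_\theta=\mathbb E[a^\circ|\mathcal R_n,B_n=\theta]$. For a uniform index $\iota$, the variable $Z=(\iota,G_\iota)$ is an instruction for this plan. The expected value of $I(\vartheta;Z)$ is at most $i_n$.

**Step 3: parts (c) and (d).** Choose $\beta$ with $g(\beta)-\beta\ge\mathsf V(1)-\varepsilon$. Then choose $h$ with $\mathcal T_\beta^h0\ge h(g(\beta)-\varepsilon)$.

At the $s$-th date of each stretch of $h$ dates, apply (2) with $v=\mathcal T_\beta^{h-s}0$. The terms in $v$ telescope, and Proposition 1 bounds the sum of the $i_t$. For small $\delta$ and large $N$, this gives
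$$\sum_{t<n}\mathbb Ef(\hat a_t)\ge n(\mathsf V(1)-4\varepsilon)-C\quad\text{for all }n,\tag{3}$$
with $C$ independent of $N$ and of team 1's policy.

Under Assumptions 3 and 4, Step 2 and Lemma 2 give (3) with $\mathsf V^*(1)$. Abel summation of (3) and of Theorem 2 proves (c) and (d).

**Step 4: parts (a) and (b).** For (a), inequality (2) with $\beta=0$ and $v=\gamma V^{\rm mix}_\gamma$ gives the lower bound. Its derivation did not use independence between agents. For the upper bound, team 1 draws a nearly optimal plan with its team-level variable. Lemma 4 below provides a measurable choice from a finite list. Summing (1) with weights $\gamma^n$ concludes.

For (b), take $v=\gamma V^{\rm pure}_\gamma$. Team 1 obtains the upper bound by realizing a minimizer in $\mathcal T_\infty v(\mu_n)$. Team 2 obtains the lower bound by realizing a maximizer of $Qv(\bar a^1_n,\cdot)$, thanks to Proposition 2. Again we sum (1). ∎

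## 7. Example

Let the state spaces be points and $\mathfrak A^i=\{1,2,3\}\times[0,1]$. Let $u,u'$ be the laws of the first coordinate in the two teams. With $\mathbf M$ the antisymmetric rock–paper–scissors matrix, set
$$f^1=-f^2=u^\top\mathbf Mu'-\max_ju_j+\max_ju'_j.$$
Each team wants both to win and to act in unison. Assumptions 1–4 hold, and the normalization of $f^i$ plays no role.

Let $\phi(x)=-x\log x-(1-x)\log(1-x)+x\log2$. Let $x_*\approx0.0171$ be the solution in $(0,2/3)$ of $\phi(x_*)=\log3-1$. The limiting security levels are:

| Setting | Limit |
|---|---|
| (C), central players | $0$ |
| (SA), patient teams | $x_*\approx0.0171$ |
| (S) | $2/3$ |

To check this, note that team 2's best reply can be taken at a vertex. A plan with mean $\bar u$ therefore costs $r(\bar u)+x$, where
$$r(u)=\max(u_1-u_2,\,u_2-u_3,\,u_3-u_1),\qquad x=1-\mathbb E\max_j(u_\vartheta)_j.$$
A uniformly random vertex costs $0$, which is optimal. The inequality $r(u)\ge\max_ju_j-1/3$ gives the pure value $2/3$, attained at the uniform law.

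For (SA), let $\vartheta$ be uniform on $\{1,2,3\}$. Let each agent play $\vartheta$ with probability $1-x_*$ and each other choice with probability $x_*/2$. This plan has information $1$ and cost $x_*$, so $\mathsf V^*(1)\le x_*$.

Conversely, put $\beta=1/\phi'(x_*)\approx0.211$, which is less than $1/(3\log3)$. On the boundary of the simplex, $r\ge1/3$. Homogeneity of $r$ about the center and concavity of $H$ then give $r(\bar u)\ge\beta(\log3-H(\bar u))$. Fano's inequality gives $\mathsf I\ge H(\bar u)-\phi(x)$. By concavity of $\phi$,
$$r(\bar u)+x+\beta\mathsf I\ge\beta\log3+x-\beta\phi(x)\ge x_*+\beta.$$
Hence $\mathsf V^*(1)=x_*$.

By symmetry, the lower value tends to $-x_*$. For any $\varepsilon<x_*$, large patient teams therefore have no $\varepsilon$-Nash equilibrium under (SA), although the MFTG has an exact one.

With two choices and the matching pennies matrix, a uniformly random vertex costs $0$ and has information $\log2<1$. Both teams then secure the MFTG value without any central player.

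## 8. Conclusion

The team-level randomization of [13] is a resource that a large team can partly supply by itself. Under our assumptions, the amount is zero when only states are observed, and one nat per period when actions are observed too.

For persistent individual states, we have only the bounds of Theorem 1(c). The gap comes from the possibility of adapting an instruction to an agent's recent states. The limit under (SA) at a fixed discount factor remains open, as does the case of teams of very different sizes.

## Appendix A. Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* Total correlation is the minimum expected relative entropy to a $\mathcal W$-measurable product law. Comparing with $\bigotimes_k(\mathcal L(Y_k|\mathcal W)\otimes P'_k)$ proves (1). Both sides of (2) equal $\mathbb ED(\mathcal L(Y|\mathcal W,B)\|\bigotimes_k\mathcal L(Y_k|\mathcal W))$. Additivity over independent families gives (3).

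For (4), first suppose the $Z_k$ are finite-valued. Let $\Lambda$ be the list and $\iota$ an independent uniform index in $[N]$. Since $\sigma$ is a permutation, $\sigma_\iota$ is uniform and independent of $(\Lambda,\mathcal W)$. Therefore
$$\frac1N\sum_{k\le N}I(\Lambda;Y_k|\mathcal W)\ge I(\Lambda;\sigma_\iota,\Lambda_{\sigma_\iota}|\mathcal W)=\frac1N\sum_jH(\Lambda_j|\mathcal W)\ge\frac{H(\Lambda|\mathcal W)}N.$$
Now apply (2) with $B=\Lambda$.

In general, quantize the $Z_k$ by increasing finite partitions generating the Borel sets. By martingale convergence, the conditional laws converge weakly almost surely. Lower semicontinuity of $D$ and Fatou's lemma conclude. ∎

The next lemma uses the random-order argument of [15].

**Lemma 3.** *Let $\sigma$ be a random permutation of $[N]$ with $H(\sigma|\mathcal V)\ge N\log N-cN$. Then $\mathrm{TC}(\sigma|\mathcal V)\ge N-o(N)$, uniformly for fixed $c$.*

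*Proof.* Let $m_k=\mathcal L(\sigma_k|\mathcal V)$ and $z_k=m_k(\sigma_k)$. Give the indices independent uniform marks $s_k\in[0,1]$, and reveal $\sigma$ in decreasing order of marks.

When $\sigma_k$ is revealed, it must lie in the known set $O_k=\{\sigma_l:s_l\le s_k\}$. The chain rule gives
$$\mathrm{TC}(\sigma|\mathcal V)\ge\sum_k\mathbb E[-\log m_k(O_k)].$$
Given $\mathcal V$, $\sigma$ and $s_k=s$, the mean of $m_k(O_k)$ is $z_k+s(1-z_k)$. By Jensen's inequality, the sum is at least $\sum_k\mathbb E\Psi(z_k)$, where
$$\Psi(z)=-\int_0^1\log(z+s(1-z))\,ds\ge0,\qquad\Psi(0+)=1.$$
The hypothesis gives $\sum_k\mathbb E\log(Nz_k)\le cN$. Also $\mathbb E\log^-(Nz_k)\le1$. Hence $\sum_k\mathbb P(z_k>N^{-1/2})\le2(c+1)N/\log N$, and the claim follows. ∎

*Proof of Proposition 2.* Assume the result for dates before $n$. Deal a fresh permutation to each team at each date, and list the states in the order of the cards. Let $\tilde Y$ be the $2N$ private histories up to date $n$, including actions and cards. Let $\mathcal W$ consist of $\mathcal R_n$ and the lists.

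*Upper bound.* At a transition from $t<n$, apply Lemma 1(1), comparing the kernel at $\hat a_t$ with the kernel at $\bar a_t$. Their relative entropy is at most $\rho^{-1}$ times the squared uniform distance between the densities. By induction, each transition adds $o(N)$. Dealing and listing then give
$$\mathrm{TC}(\tilde Y|\mathcal W)\le(2n+2)N+o(N).\tag{4}$$

*Lower bound.* Let $B$ be the cell of $\hat a_n$ in a finite partition of mesh $\delta$. Denote the permutations by $\sigma^1,\dots,\sigma^{2n+2}$.

Given $\nu$ and the common noise, the array of states has a density between $\rho^{2Nn}$ and $\rho^{-2Nn}$ with respect to a product law, with factors $\nu^i$ at date $0$ and $\lambda^i$ afterwards. Under that product law, the permutations are independent of the lists. So each value of $(\sigma^r)_r$ has probability at most $\rho^{-4Nn}(N!)^{-2n-2}$ given $\mathcal W$.

Each permutation has entropy at most $\log N!$. It follows that, for every $r$,
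$$H(\sigma^r|\mathcal W,B,\sigma^{<r})\ge N\log N-O(N).$$
Keep only the cards in $\tilde Y$, and use the chain rule and Lemma 3:
$$\mathrm{TC}(\tilde Y|\mathcal W,B)\ge\sum_r\mathrm{TC}(\sigma^r|\mathcal W,B,\sigma^{<r})\ge(2n+2)N-o(N).\tag{5}$$

By (4), (5) and Lemma 1(2), $\sum_kI(B;\tilde Y_k|\mathcal W)=o(N)$. As in Proposition 1, we may drop the cards and condition on $\mathcal R_n$ instead.

Pinsker's inequality now shows that $\mathbb E[\hat a^i_n|\mathcal R_n,B]$ and $\bar a^i_n$ are within $o(1)$ in expected total variation. The former is within $\delta$ of $\hat a^i_n$, and $\delta$ is arbitrary. ∎

## Appendix B. Proof of Theorem 2

We drop the index of team 1. The function $\mathsf V^*$ is finite and convex on $[0,\infty)$, so we can choose $\kappa\in(0,1)$ with $\mathsf V^*(\kappa)\le\mathsf V^*(1)+\varepsilon$. Put $\zeta=(1-\kappa)/6$.

The other parameters are chosen in this order: the horizon $h$ and the modes, a large $d$, a small $\delta$, a large $L$, and finally $N$.

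From date $1$, time is divided into equal blocks. Each block has a **renewal phase** of bounded length, a **play phase** of $T=hL^2$ dates, and a **maintenance phase** of $O(L^{3/2})$ dates. Keys made in one block are spent in the next.

### B.1 Modes and their schedule

Given a finite Borel partition of $\mathfrak X$ into **cells** and a finite $A_0\subset\mathfrak A$, let $\Phi$ be the set of maps $\mathfrak X\to A_0$ that are constant on cells.

A **mode** is a rational probability $q$ on $\Theta\times\Phi$, with $\Theta$ finite. Let $I_q$ be the mutual information of its two coordinates. At $\mu^1$ it defines a plan, with
$$\hat a^q_\theta=\sum_\varphi q(\varphi|\theta)\,\mu^1(dx)\,\delta_{\varphi(x)}(da).$$
Put $M(q,v,\mu)=\max_{\hat b}\mathbb E\,Qv(\hat a^q_\vartheta,\hat b)$.

**Lemma 4.** *Given finitely many pairs $(\beta,v)$, there are cells, a set $A_0$ and finitely many modes such that, for each pair and each $\mu$, one of the modes satisfies*
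$$M(q,v,\mu)+\beta I_q\le\mathcal T^*_\beta v(\mu)+\varepsilon.\tag{6}$$

*Proof.* Take small cells and a fine net $A_0$. Consider a nearly optimal plan and instruction $(Z,\psi)$.

Given $Z$, choose the value of $\varphi$ on each cell as follows. Draw $X$ from $\mu^1$ conditioned on the cell, draw an action from $\psi(\cdot|Z,X)$, and round it to $A_0$. On null cells use a fixed value. Then $I(\vartheta;\varphi)\le I(\vartheta;Z)$, and each $\hat a_\theta$ moves by at most the sum of the two meshes.

The left side of (6) depends on $q$ only through the law of $q(\cdot|\vartheta)$ on the simplex $\mathcal P(\Phi)$. It is weakly continuous in this law, uniformly in $\mu$. By compactness, finitely many rational laws suffice. ∎

We schedule the modes by a Lagrange multiplier, as in the drift-plus-penalty method [14]. Choose $h$ such that $(\mathcal T^*_\beta)^h0\le h(g^*(\beta)+\varepsilon)$ for all $\beta\in\varepsilon\mathbb N$ with $\beta\le2/\kappa+\varepsilon$. Apply Lemma 4 to these $\beta$ and their first $h$ iterates, starting from $0$. Add a trivial mode with $I_q=0$. Put $I_{\max}=\max(1,\max_qI_q)$ and $\eta=2\varepsilon/I_{\max}^2$.

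Split the play phase into stretches of $h$ dates, indexed by $r$, and start with $\beta_0=0$.

- If $\beta_r<2/\kappa$, round it up to $\tilde\beta\in\varepsilon\mathbb N$. At the $s$-th date $t$ of the stretch, put $v_t=(\mathcal T^*_{\tilde\beta})^{h-s}0$. Let $q_t$ be the first mode satisfying (6) for $(\tilde\beta,v_t,\mu_t)$.
- Otherwise, use the trivial mode and $v_t=0$.

With $\bar I_r$ the average of $I_{q_t}$ over the stretch, set $\beta_{r+1}=(\beta_r+\eta(\bar I_r-\kappa))^+$. The schedule is a function of the record.

We always have $\beta_r\le2/\kappa+\eta I_{\max}$. Summing the recursion gives, on every path,
$$\sum_tI_{q_t}\le\kappa T+O(1).\tag{7}$$
Squaring it gives $\sum_r\beta_r(\kappa-\bar I_r)\le\varepsilon T/h$.

Define $\mathrm{err}_t=\mathbb E[Qv_t(\hat a_t)-M(q_t,v_t,\mu_t)]$. By (1), (6) and $g^*(\tilde\beta)\le\mathsf V^*(\kappa)+\tilde\beta\kappa$, the expected cost of stretch $r$ is at most
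$$h\,\mathbb E[\mathsf V^*(\kappa)+\beta_r(\kappa-\bar I_r)+3\varepsilon]+\sum_{t\in\text{stretch}}\mathrm{err}_t+o(1).$$
This also covers $\beta_r\ge2/\kappa$, since then $1\le\mathsf V^*(\kappa)+\beta_r\kappa$. Over the whole play phase,
$$\sum_t\mathbb Ef(\hat a_t)\le T(\mathsf V^*(\kappa)+4\varepsilon)+\sum_t\mathrm{err}_t+o(1).\tag{8}$$

### B.2 Tokens

We now compress the instructions, using type covering [6] and the symmetrization familiar from channel simulation [4].

For a mode $q$, let $\ell_q$ be the largest multiple of its common denominator with $\ell_q(I_q+\zeta)\le d\log2$. For large $d$,
$$d\log2\le\ell_q(I_q+2\zeta).\tag{9}$$
A **token** is a uniformly random sequence $\boldsymbol\vartheta\in\Theta^{\ell_q}$ whose empirical law is the first marginal of $q$.

There is a map $\mathrm{enc}_q$ into $\Phi^{\ell_q}$, with at most $2^d$ values, such that $(\boldsymbol\vartheta,\mathrm{enc}_q\boldsymbol\vartheta)$ always has empirical law $q$. Indeed, a random sequence whose empirical law is the second marginal matches a given token with probability at least $(\ell_q+1)^{-|\Theta||\Phi|}e^{-\ell_qI_q}$. For large $d$, a union bound shows that $2^d$ such sequences can cover all tokens.

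Let $\Gamma$ be the product over modes of the permutation groups of $[\ell_q]$. For $\tau\in\Gamma$, define the **word**
$$w_\tau=\tau_q^{-1}\,\mathrm{enc}_q(\tau_q\boldsymbol\vartheta).$$
For uniform $\tau$, the law of $w_\tau$ is invariant under the stabilizer of $\boldsymbol\vartheta$. Hence $w_\tau$ is exactly uniform among sequences whose joint empirical law with $\boldsymbol\vartheta$ is $q$. In particular, the law of its first $j$ symbols depends only on $\vartheta_1,\dots,\vartheta_j$.

Put
$$\xi_j=\|\mathcal L(\vartheta_j|\vartheta_{<j})-q_\Theta\|_1+\mathbb E\big[\|\mathcal L(w_j|\boldsymbol\vartheta,w_{<j})-q(\cdot|\vartheta_j)\|_1\,\big|\,\boldsymbol\vartheta\big].$$
The pairs $(\vartheta_j,w_j)$ are sampled without replacement. The empirical law of the last $\ell_q-j+1$ pairs is within expected $L^1$ distance $\sqrt{|\Theta||\Phi|/(\ell_q-j+1)}$ of $q$. Therefore
$$\sum_j\mathbb E\xi_j\le6\sqrt{|\Theta||\Phi|\ell_q}.\tag{10}$$

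### B.3 Messages and piles

By Assumption 2, for any finite message alphabet, we can encode each pair (element $a$ of $A_0$, message) by its own action within $1/N$ of $a$. We call $a$ the **nominal action**. The record then shows the multiset of triples (state, nominal action, message). To **announce** something is to send it with one's name.

Refine the cells, and ignore those of $\lambda$-measure zero, which are not visited after date $0$. Let $\bar p(\cdot|x,a,\hat a,e)$ be obtained from $p$ by replacing $x$ with a fixed point of its cell and averaging over each destination cell. For small cells and large $N$,
$$p(y|x,a',\hat a,e)\ge(1-\delta)\,\bar p(y|x,a,\hat a,e)$$
whenever $a'$ has nominal action $a$.

After each transition, an agent privately flags itself **fresh** with probability $(1-\delta)\bar p/p$, evaluated at that transition. Given the past, agents are independently fresh with probability $1-\delta$, and a fresh state has density $\bar p$. An agent is **masked** at $t$ if it is fresh at both $t$ and $t+1$.

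In a **session**, participants send at each date an unsigned message (tag, card). Tags are fixed before the session, and cards are independent and uniform. Nominal actions may depend on earlier data, the record, private coins and the agent's cell, but not on its cards or exact states.

On the next date, each participant announces its tag, cells, nominal actions and flags, and its cards at unmasked dates. A **pile** is a maximal set of agents masked at a given date with the same tag, cell and nominal action. After these reports, the members and the multiset of cards of every pile are public.

**Lemma 5.** *Condition on the history before the session, the common noise and team 2's variables. Condition also on all states, flags, tags, cards and nominal actions of team 1 up to the report, except for the allotment of each pile's (state, card) pairs to its members. These allotments are then independent and uniform.*

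*Proof.* Swap the pairs of two members of a pile at date $t$. This leaves $\hat a_t$ and the reports unchanged. The two agents' transition factors at $t$ and $t+1$ are values of $(1-\delta)\bar p$, which involve their date-$t$ states only through the common cell. All other factors in the joint density involve the swapped pairs only through the record. So the joint law is invariant under these swaps. ∎

During the rest of a block, the allotments will be used only to compute announcements. Let the **open information** $\mathcal O$ consist of all variables except the allotments of the current block. Given $\mathcal O$, the allotments stay uniform among those consistent with the announcements.

### B.4 Spending the keys

Put $m=\lfloor(1-3\zeta)T/(d\log2)\rfloor$. Reserve $m$ agents as **dealers**, and call the elements of $\Gamma^m$ **colors**.

A maintenance phase **succeeds** if it publicly ends with the following.

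- Each color has its own public set of at least $(1-3\delta)N/|\Gamma|^m$ agents, and these sets are disjoint.
- There are $d$-bit **pads** $K_{i,\tau}$, for $i\le m$ and $\tau\in\Gamma$, which are independent and uniform given $\mathcal O$.
- An agent of color $c$ knows all $K_{i,c_i}$. Dealer $i$ knows all $K_{i,\tau}$.

Suppose the preceding maintenance phase succeeded.

**Renewal.** This phase lasts $n_0$ dates, where $(1-\rho)^{n_0}\le\delta$. At each date, an agent that is not yet renewed becomes renewed with probability $\rho/p$, evaluated at its transition. Renewal dates are thus independent geometric variables, independent of the past, and the state at renewal has law $\lambda$.

Unrenewed agents announce their names, while renewed agents all play one fixed action. So the **cohort** renewed at each date is public. In each cohort, select by name as many agents as possible with exactly the same number of each color. Call them **active**. With probability $1-o(1)$, at least $(1-5\delta)N$ agents are active.

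**Play.** The play phase is a session for all agents other than dealers. Tags are drawn privately and uniformly in $[\lfloor N/L\rfloor]$, and cards lie in $[N]$.

If the scheduled mode $q$ has no unfinished token, the date is **idle**. The next unused dealer $i$ then draws a token. For every $\tau$, it announces the $d$-bit index of $\mathrm{enc}_q(\tau_q\boldsymbol\vartheta)$, added modulo 2 to $K_{i,\tau}$. An active agent of color $c$ recovers the word $w_{c_i}$.

At a non-idle date, each active agent reads as its instruction $\varphi$ the next symbol of its word for the scheduled mode. Inactive agents, and all agents at idle dates, use a fixed constant instruction. With probability $\delta$ an agent **explores**, taking a uniform nominal action in $A_0$. Otherwise its nominal action is $\varphi(X)$.

By (7) and (9), the number of tokens opened is at most
$$O(1)+\sum_t\frac1{\ell_{q_t}}\le O(1)+\frac{(\kappa+2\zeta)T}{d\log2}\le m$$
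for large $L$. So the dealers never run out.

**Lemma 6.** *After a successful maintenance phase, the expected cost of the play phase is at most $T(\mathsf V^*(1)+7\varepsilon)$.*

*Proof.* Condition on $\mathcal O$ and the renewal dates, and draw in advance a token for every dealer and mode. Each pad is used at most once. The game therefore has the same law as if the dealers announced independent noise and the active agents were handed their words.

The list of which token symbols are read at which dates is a function of the record. The number of possible lists and token values does not depend on $N$. Fix a list and all token values, and run the game with that list imposed. This auxiliary game agrees with the true game on the event that the true list is the imposed one.

In the auxiliary game, the active agents of a cohort start from independent states of law $\lambda$. They run the same program with independent coins, and differ only in their instruction sequences. Permuting these sequences within a cohort does not change the law of the record and of team 2's variables.

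Colors are exactly equidistributed in each cohort. The empirical law of the instruction sequences is therefore that of symbols read from independent words $w_\tau$ with uniform $\tau$. By Section B.2, it depends only on the token symbols already read. This has two consequences at a date $t$ when symbol $j$ of a token is read.

First, the likelihood of the record $\mathcal R_t$ and of team 2's variables, including $\hat a^2_t$, depends only on symbols read before $t$. Given all of these, $\vartheta_j$ has law $\mathcal L(\vartheta_j|\vartheta_{<j})$.

Second, active agents with the same cohort and past instructions have exchangeable current states. In such a class, the new instructions have empirical law $\mathcal L(w_j|\boldsymbol\vartheta,w_{<j})$. Apply (L2) to each of the boundedly many classes, and account for inactive and exploring agents. This gives
$$\mathbb E\,W(\hat a^1_t,\hat a^{q_t}_{\vartheta_j})\le\mathbb E\xi_j+O(\delta)+o(1).$$
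The $o(1)$ estimate passes to the true game by summing over the lists.

The finitely many functions $Qv_t$ are bounded and satisfy $|Qv_t(\hat a)-Qv_t(\hat a')|\le\varepsilon+CW(\hat a,\hat a')$, with $C$ independent of $d$, $\delta$ and $L$. Thus a non-idle date contributes at most $\varepsilon+C(\delta+\xi_j)+o(1)$ to the error in expectation, after enlarging $C$. An idle date contributes at most $C$.

Let $\ell_{\min}=\min_q\ell_q$. There are at most $T/\ell_{\min}+O(1)$ idle dates, and the opened tokens have total length at most $T+O(1)$. The decision to open a token is independent of its value, so (10) gives
$$\sum_t\mathrm{err}_t\le T\big(\varepsilon+C'\delta+C'\ell_{\min}^{-1/2}\big)+O(1)+o(1),$$
where $C'$ does not depend on $d$, $\delta$ or $L$. Our order of choices makes this at most $2\varepsilon T-1$. Now apply (8). ∎

In the first block, or after a failure, all agents are inactive. They still explore and draw tags and cards.

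### B.5 Making the keys

A **group** is the set of agents with a given tag in the play phase. The maintenance phase starts with the reports of that session.

**Lemma 7.** *In three further dates, some groups publicly acquire keys of $md$ bits, known to all their members. Given $\mathcal O$, these keys are independent and exactly uniform. These groups have between $L/2$ and $2L$ members. The expected fraction of agents in them tends to $1$ as $N\to\infty$ and then $L\to\infty$.*

*Proof.* **Step 1: the piles mix the group.** An agent's group $G$ has size in $[L/2,2L]$ with probability $1-O(1/L)$. Its cards at each date are distinct with probability $1-o(1)$. Discard the other groups.

Put $r(c)=(\log c!)/c$ and $\Delta_c(s)=s\,r(c)-\log s!$. The sequence $\Delta_c$ is concave and vanishes at $0$ and $c$. For $1\le s\le c-1$,
$$\Delta_c(s)\ge\min\{r(c),\ \log c-r(c)\}.$$
The right side tends to $1$ as $c\to\infty$. Choose $c_0$ so that it is at least $1-\delta$ for $c\ge c_0$.

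Condition on the tags. Fix a nonempty $S\subset G$ with $|S|\le|G|/2$, and fix $k\in S$. Given the history up to $t-1$ and $e_t$, consider for each agent the event that it is masked at $t$, lands in a specified cell, and explores to a specified action. These events are independent across agents. Their probabilities are bounded below independently of $L$ and $N$.

For large $L$, with conditional probability at least $1-\delta$, every combination of cell and action thus contains $c_0$ masked members of $G\setminus S$. Agent $k$ is masked with probability at least $1-2\delta$. So $S$ splits a pile of size at least $c_0$ with conditional probability at least $1-3\delta$. This event is decided at date $t+1$.

Apply Azuma's inequality to even and odd dates separately, and take a union bound over $S$. Except with probability $2^{2L+1}e^{-\delta^2T/2}$, each such $S$ splits a pile of size at least $c_0$ on at least $(1-4\delta)T$ dates. The same then holds for its complement. For small $\delta$, summing over the piles $P$ of $G$ at all dates,
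$$\sum_P\Delta_{|P|}(|S\cap P|)\ge(1-\zeta)T\quad\text{whenever }\emptyset\ne S\subsetneq G.\tag{11}$$
This condition is publicly checkable. Discard the groups that fail it.

**Step 2: every member learns all the cards.** We use random binning, as in [7]. By Lemma 5, the group's card allotment $U=(U_k)_{k\in G}$ is uniform on a public set $\mathcal U$ of size $\prod_P|P|!$. Put
$$R_k=\sum_{P\ni k}r(|P|)-\frac{(1-2\zeta)T}{|G|},$$
which is positive by (11). Member $k$ announces a uniformly random function with $\lceil e^{R_k}\rceil$ possible values, together with its value at $U_k$.

A member can fail to decode only if some $U'\in\mathcal U$ has the same announced values and differs from $U$ exactly on a nonempty proper subset $S$. There are at most $\prod_P|S\cap P|!$ candidates for each $S$. Each matches with probability at most $\exp(-\sum_{k\in S}R_k)$. By (11), some member fails with probability at most $4^Le^{-\zeta T}$. Members announce whether they have decoded.

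**Step 3: an exactly uniform key.** Given the random functions, the announcements partition $\mathcal U$ into at most
$$4^{|G|}e^{\sum_kR_k}\le16^L|\mathcal U|\,e^{-(1-2\zeta)T}$$
classes. The allotment is uniform in its class. Split each class, by a public rule, into $2^{md}$ equal parts and a remainder of size less than $2^{md}$.

Since $2^{md}\le e^{(1-3\zeta)T}$, the allotment lies in a remainder with probability at most $16^Le^{-\zeta T}$. If everyone decoded, one member announces whether this happened. If it did not, the key is the index of the part containing $U$.

This key is exactly uniform, and the groups are conditionally independent. All error probabilities vanish because $T=hL^2$. ∎

**Lemma 8.** *For large $L$ and then large $N$, each maintenance phase succeeds with probability at least $1-2\delta$, given the history before its block. It takes $O(L^{3/2})$ dates.*

*Proof.* By Lemma 7 and Markov's inequality, with probability at least $1-\delta$, groups with keys contain at least $(1-\delta)N$ agents. Distribute these groups among the colors so that the populations of any two colors differ by at most $2L$.

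**Step 1: pair bits.** We adapt the exchange of [2, 12, 3]. An **attempt** is a one-date session for two agents, followed by its report. They use the same nominal action, their two names as tag, and cards in $\{0,1\}$. It succeeds if they form a pile with different cards. By Lemma 5, they then share a bit that is uniform given $\mathcal O$.

Given the past, simultaneous attempts by disjoint pairs succeed independently. Each does so with probability at least some $c_1>0$ independent of $L$ and $N$. If each pair makes $\lceil\sqrt L\rceil$ attempts, any $s$ specified pairs all fail with probability at most $\epsilon_L^s$, where $\epsilon_L=(1-c_1)^{\sqrt L}$.

Two agents with a shared bit can **compare** two bits that they hold. Each announces its bit plus the shared bit, which reveals only the sum.

**Step 2: one key per color.** We use bounded-degree expanders [11]. There are absolute constants $D_0$ and $\chi>0$ such that, for every $n$, some graph on $n$ vertices has degrees at most $D_0$ and at least $\chi|S|$ edges leaving each set $S$ with $|S|\le n/2$. (Merging boundedly many vertices of the graphs in [11] gives every $n$.)

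Place such a graph on the $n_c$ groups of each color $c$. For each edge and each of the $md$ key positions, choose a pair with one member in each endpoint group. Spreading these choices evenly puts each agent in $O(md/L)=O(L)$ pairs. Split the pairs greedily into $O(L)$ matchings. All attempts then take $O(L^{3/2})$ dates.

Color $c$ has at most $E_c=D_0\,md\,n_c$ pairs. With $s=\lceil3\epsilon_LE_c\rceil$, the probability of $s$ failures is at most $\binom{E_c}s\epsilon_L^s\le(e/3)^s$. This is $o(1)$, since $n_c\to\infty$.

Delete each edge with a failed pair. By expansion, components with at most $n_c/2$ vertices contain at most $6\epsilon_LE_c/\chi$ groups in total. Since $md\,\epsilon_L\to0$ as $L\to\infty$, the remaining component contains a fraction at least $1-\delta$ of the color's agents. Keep only these agents.

Compare the keys along the edges of this component. Its members learn the key $K_c$ of one designated group. Only differences have been revealed, so the $K_c$ remain independent and uniform.

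**Step 3: the pads.** Split each $K_c$ into $m$ strings of $d$ bits. For each $(i,\tau)$, select a color $c$ with $c_i=\tau$, and let $K_{i,\tau}$ be its $i$-th string.

Compare this string, bit by bit, with the $i$-th string of every other color whose $i$-th entry is $\tau$. The number of comparisons does not depend on $N$. Assign to each $\lfloor\sqrt N\rfloor$ pairs, all disjoint, making one attempt each. With probability $1-o(1)$, every comparison has a successful pair.

Finally, dealer $i$ receives each of the $|\Gamma|d$ bits of its pads from a holder, encrypted with a new pair bit. The dealers work in parallel with distinct partners, using $\lceil\sqrt L\rceil$ attempts per bit. This takes $O(\sqrt L)$ dates and fails with probability at most $m|\Gamma|d\,\epsilon_L$, which tends to $0$ with $L$.

The pads remain independent and uniform given $\mathcal O$, and each color keeps at least $(1-3\delta)N/|\Gamma|^m$ agents. ∎

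### B.6 End of the proof

Renewal and maintenance occupy a fraction $O(L^{-1/2})$ of each block. By Lemmas 6 and 8, every block after the first has expected average cost at most $\mathsf V^*(1)+8\varepsilon$. The block length does not depend on $N$. Date $0$, the first block and an incomplete last block contribute a constant. Renaming $\varepsilon$ proves Theorem 2. ∎

## Appendix C. Proof of Corollary 1

The argument of Lemma 2 applies to the joint control problem with cost $\ell_1f^1+\ell_2f^2$. Its $h$-date value is thus $hg_\ell+O(|\ell|)$, uniformly in the initial state. The function $\ell\mapsto g_\ell$ is concave and positively homogeneous. So $\mathcal F$ is compact and convex, with $\min_{c\in\mathcal F}\ell\cdot c=g_\ell$.

By (1) and dynamic programming, under any adapted choice of actions, the conditional expected average cost over $h$ dates is within $O(1/h)+o(1)$ of $\mathcal F$.

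**Necessity.** The last statement gives $c\in\mathcal F$. Apply (3), in its form with $\mathsf V^*$, to the game in which the other team minimizes $-f^i$. Against any policy of that team, team $i$ has a reply with cost at most $w^i+\varepsilon$ for large $N$ and $\gamma$. Hence $c^i\le w^i$.

**Sufficiency.** By Straszewicz's theorem, $c$ is within $\varepsilon$ of a rational convex combination of exposed points $c_j$ of $\mathcal F$. Let $\ell^j$ expose $c_j$. Form a cycle of stretches of $h$ dates, assigned to the $c_j$ in these proportions. In a stretch for $c_j$, the **targets** are the optimal lifted actions of the $h$-date problem with weights $\ell^j$.

Suppose the realized laws stay within $\delta$ of the targets. The conditional expected average cost of the stretch is then close to $\mathcal F$ and nearly minimizes $\ell^j$ there. For large $h$, small $\delta$ and large $N$, it is within $\varepsilon$ of $c_j$. Each cycle therefore has conditional expected average cost within $2\varepsilon$ of $c$.

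Let both teams realize the targets. The first time a team $i$ misses its target by more than $\delta$, the other team switches forever to the policy of Theorem 2 for the cost $-f^i$. If both miss, take $i=1$. At each date, a compliant team misses with probability $o(1)$. For fixed $\gamma$, these false alarms have a vanishing effect as $N\to\infty$.

Now let team $i$ deviate. In the cycle of its first miss, replace the play from that date onward by compliant play. This changes the normalized cost by $O(1-\gamma)$, and the estimate above applies to every cycle up to and including that one.

Afterwards, Theorem 2 keeps its average cost at least $w^i-\varepsilon\ge c^i-\varepsilon$, up to a bounded total error. So any deviation costs at least
$$c^i-2\varepsilon-O(1-\gamma)-o(1),$$
while compliance costs at most $c^i+2\varepsilon+O(1-\gamma)+o(1)$. Since $\varepsilon$ is arbitrary, $c$ is a limit equilibrium cost. ∎
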